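# The number of Lyapunov function constraints needed to reach the linear-quadratic optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov function constraint keeps a learning controller stable, but it may exclude the optimal controller. The Lyapunov function then has to be replaced, and each replacement must certify the gain currently in use. This work determines how many quadratic Lyapunov functions are needed for a controllable linear system with $n$ states, $m$ independent inputs and a positive definite quadratic utility. For $m=1$, the number is exactly $\lfloor 2\Delta/\pi\rfloor+1$, where $\Delta$ is the largest phase difference between the nominal and the optimal characteristic polynomials. For every $m$, the worst case lies between $\lceil n/m\rceil$ and $\min\{n,2\lceil n/m\rceil\}$, regardless of conditioning. It equals $n$ for all single-input systems and for generic two-input systems. With fewer than $n/m$ functions, the loss of performance is unbounded over the nominal gains, even if the last constraint is met by arbitrary input signals. The counts also hold locally for smooth nonlinear systems with controllable linearization under quadratic decay constraints.

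## I. Introduction

Let a plant be described by

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

and let its optimal value function for a utility $r$ be

$$H^*(x_0)=\inf_u\int_0^\infty r(x,u)\,\mathrm dt,\qquad x(0)=x_0. \tag{2}$$

In adaptive dynamic programming (ADP), a critic approximates $H^*$ while an actor improves the policy. Göhrt, Osinenko and Streif [1] address stability by requiring the actor to decrease a Lyapunov function $V$ of a nominal controller, and they enforce this with a barrier. They point out that the relation between the constrained problem and (2) is unknown in general, and mention linear systems with quadratic $V$ as a case with more structure.

Even there, $V$ may exclude the optimum. The influence of the shape of $V$ on optimality is discussed in [2], [3]. A natural remedy is to replace $V$ during learning. Since a barrier actor has to remain strictly feasible, the new function should certify the current policy. The same rule underlies policy iteration [4], [5], alternating optimization of gains and Lyapunov matrices [6], and repeated use of the central polynomial method [7]. This raises the question of how many Lyapunov functions separate the nominal controller from the optimal one.

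For linear systems the number is finite, because the stabilizing gains form a connected set [8]. That argument gives no uniform bound. For a single input, one function suffices exactly when the ratio of the two characteristic polynomials is strictly positive real [9]. Whether two suffice is the robust strict positive realness problem for a segment of polynomials, studied in [10] and solved with the required degree in [11]. No characterization of longer sequences, and no bound in terms of the dimensions alone, appears to be available.

The contribution of this work concerns controllable linear systems with $m$ independent inputs, linear gains, and quadratic utilities and Lyapunov functions.

- For one input, the number is given exactly by a phase formula. A sequence of convex feasibility problems attains it (Theorem 1).
- For $m$ inputs, $\min\{n,2\lceil n/m\rceil\}$ functions always suffice. For every utility, some nominal gain requires at least $\lceil n/m\rceil$ (Theorem 2).
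- For generic two-input systems, the worst case is exactly $n$. The factor two above therefore cannot be removed (Theorem 3).
- With fewer than $n/m$ functions, no approximation ratio holds uniformly over the nominal gains (Theorem 4).

Sections II and III fix the setting. Section IV contains the update rules and the proofs, and Section V discusses examples and limitations.

## II. Preliminaries

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the principal argument by $\operatorname{Arg}$, and the unit circle by $\mathbb T$. The following is assumed throughout, except in Corollary 2.

**Assumption 1.** The system is $\dot x=Ax+Bu$, with $(A,B)$ controllable and $\operatorname{rank}B=m$. The utility $r$ is a positive definite quadratic form in $(x,u)$.

For a gain $K$, write $A_K=A+BK$ and $\chi_K(s)=\det(sI-A_K)$. The eigenvalues of $A_K$ are called the poles of $K$. The optimal gain is denoted by $K^*$.

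**Definition 1 (Certificate).** A matrix $P\succ0$ *certifies* $K$ if $PA_K+A_K^\top P\prec0$. The set of all such gains is denoted by $\mathcal K(P)$.

**Definition 2 (Phase gap).** For a stabilizing gain with poles $\lambda_1,\dots,\lambda_n$, let $\theta_K(\omega)=\sum_j\operatorname{Arg}(\mathrm i\omega-\lambda_j)$. The *phase gap* of two stabilizing gains is

$$\Delta(K,K')=\max_{\omega\in\mathbb R}|\theta_K(\omega)-\theta_{K'}(\omega)|.$$

Each $\theta_K$ is odd and increasing and tends to $n\pi/2$. Hence the maximum is attained and $\Delta<n\pi/2$. Also, $\Delta$ satisfies the triangle inequality.

If all poles of $K$ have modulus at least $c$ and all poles of $K'$ have modulus at most $\rho<c$, then

$$\Delta(K,K')\ge\frac{n\pi}2-2n\arcsin\sqrt{\rho/c}. \tag{3}$$

Indeed, at $\omega=\sqrt{\rho c}$, each term of $\theta_K$ is within $\arcsin\sqrt{\rho/c}$ of its value at zero. Each term of $\theta_{K'}$ is within the same distance of $\pi/2$.

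Three standard facts are used.

**(E) Elimination lemma [12].** If a real quadratic form $\Phi$ is negative definite on $\ker E_1$ and on $\ker E_2$, then there is a real matrix $X$ with $\Phi(y)<2(E_1y)^\top XE_2y$ for all $y\ne0$.

**(KYP) Kalman–Yakubovich–Popov lemma [13].** Let $F$ be Hurwitz, and let the scalar function $1+C(sI-F)^{-1}B$ have positive real part on the imaginary axis. Then there is a symmetric $P$ with $2x^\top P(Fx+Bw)<2w(w+Cx)$ for all $(x,w)\ne0$.

**(S) Separation.** Let a closed convex cone in a finite-dimensional real space contain no line and meet a subspace only at zero. Then some linear functional vanishes on the subspace and is positive on all nonzero elements of the cone.

## III. Problem statement

**Definition 3 (Chain).** A *chain of length* $k\ge1$ from $K$ to $K'$ consists of gains $K_0=K,K_1,\dots,K_k=K'$ and matrices $P_1,\dots,P_k$ such that $P_j$ certifies both $K_{j-1}$ and $K_j$. The least length is denoted by $N(K,K')$. Its supremum over all pairs of stabilizing gains is denoted by $N_{\max}(A,B)$.

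Every stabilizing gain is optimal for some utility. If $P$ certifies $K$, then

$$r=\mu\|u-Kx\|^2-2x^\top P(Ax+Bu)$$

is positive definite for large $\mu$, and every finite cost equals $x_0^\top Px_0+\mu\int_0^\infty\|u-Kx\|^2\,\mathrm dt$. Thus $N_{\max}$ is the worst case of $N(K_0,K^*)$ over nominal gains and utilities.

The best performance available under a constraint $P$ is

$$H_P(x_0)=\inf\Big\{\int_0^\infty r(x,u)\,\mathrm dt:\ x(0)=x_0,\ x^\top Px\text{ is nonincreasing}\Big\}. \tag{4}$$

All input signals are admitted in (4), and prescribing a decay rate can only increase the value. If $P$ certifies $K^*$, then $H_P=H^*$.

The problem is to determine $N$ and $N_{\max}$, and to bound $H_{P_k}/H^*$ from below for chains that are too short.

## IV. Update rules and analysis

### A. Convexity and stability analysis

The number $N$ has a description that does not refer to any learning algorithm.

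**Lemma 1.** $N(K,K')$ is the least $k$ for which some continuous path from $K$ to $K'$ lies in a union $\mathcal K(P_1)\cup\dots\cup\mathcal K(P_k)$.

*Proof.* Each $\mathcal K(P)$ is open and convex, so a chain yields a polygonal path. Conversely, a path is connected. Hence some sequence of distinct, successively overlapping sets of the cover leads from $K$ to $K'$. Choosing a gain in each overlap gives a chain. ∎

Given a chain, put $V_j=x^\top P_jx$. For small $\alpha>0$, both $K_{j-1}$ and $K_j$ satisfy $\dot V_j\le-2\alpha V_j$ strictly at all $x\ne0$. Any actor that obeys these constraints in succession achieves

$$\|x(t)\|\le e^{-\alpha t}\|x(0)\|\prod_{j=1}^k\sqrt{\|P_j\|\,\|P_j^{-1}\|}.$$

This holds for any critic and any switching times.

**Lemma 2.** Let two Hurwitz matrices have a common invariant subspace. If their restrictions have a common certificate, and so do their quotient maps, then the two matrices have a common certificate.

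*Proof.* Write both matrices in block upper triangular form, and let $P_1,P_2$ certify the diagonal blocks. By a Schur complement, $\operatorname{diag}(\varepsilon P_1,P_2)$ certifies both matrices for small $\varepsilon>0$. ∎

The next lemma limits what one Lyapunov function can achieve. Its single-input case is the criterion of [9]. For stabilizing $K,K'$, define

$$M(s)=I-(K'-K)(sI-A_K)^{-1}B.$$

Then $\det M=\chi_{K'}/\chi_K$.

**Lemma 3.** If $K$ and $K'$ have a common certificate, then there is a real matrix $X$ such that

$$\operatorname{Re}\,w^*XM(s)w>0 \tag{5}$$

for all $w\in\mathbb C^m\setminus\{0\}$ whenever $\operatorname{Re}s\ge0$ or $s=\infty$. Moreover, $\Delta(K,K')<m\pi/2$. For $m=1$, the condition $\Delta(K,K')<\pi/2$ is also sufficient for a common certificate.

*Proof.* Let $P$ be a common certificate. The form $\Phi(x,w)=2x^\top P(A_Kx+Bw)$ is negative definite on $\{w=0\}$ and on $\{w=(K'-K)x\}$. By (E),

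$$\Phi(x,w)<2w^\top X\big(w-(K'-K)x\big),\qquad(x,w)\ne0. \tag{6}$$

Extend (6) to complex vectors and insert $x=(sI-A_K)^{-1}Bw$. The left-hand side becomes $2\operatorname{Re}(s)\,x^*Px\ge0$, which gives (5). The case $s=\infty$ corresponds to $x=0$.

By (5), the eigenvalues of $XM(\mathrm i\omega)$ lie in the open right half-plane. The sum of their principal arguments is continuous in $\omega$ and has modulus less than $m\pi/2$. It vanishes at $\omega=\infty$, since $X$ is real. It therefore equals $\theta_{K'}-\theta_K$.

Finally, let $m=1$ and $\Delta<\pi/2$. Then (KYP) gives (6) with $X=1$. Restriction to the two subspaces yields both Lyapunov inequalities, and $P\succ0$ because $A_K$ is Hurwitz. ∎

### B. Update rules

Let $K$ be the current gain and $K'$ the target.

*Single input.* If $\Delta(K,K')<k\pi/2$ for an integer $k\ge2$, the next gain $K^+$ is chosen stabilizing and such that

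$$\Delta(K,K^+)<\frac\pi2,\qquad\Delta(K^+,K')<\frac{(k-1)\pi}2. \tag{7}$$

At each frequency, (7) confines $\chi_{K^+}(\mathrm i\omega)$ to an open sector of opening at most $\pi$. Since $\chi_{K^+}$ is affine in $K^+$, this is a convex feasibility problem.

*Several inputs.* For nonzero real $c_1,\dots,c_m$ that are not eigenvalues of $-A$, and for $\xi_1,\dots,\xi_m\in\mathbb R^m$, let $Z$ and $E$ have the columns

$$Z_j=c_j(c_jI+A)^{-1}B\xi_j,\qquad E_j=c_j\xi_j.$$

A gain $K$ with certificate $P$ is updated to

$$\widetilde K=K-\Gamma B^\top P,\qquad\Gamma=(E+KZ)(B^\top PZ)^{-1}. \tag{8}$$

This rule is applied at both ends of the chain, with the same $Z$ and $E$.

### C. Feasibility analysis

The sectors in (7) may be arbitrarily narrow, while the degree of $\chi_{K^+}$ is fixed. The following lemma, which is the main step, shows that a solution nevertheless exists.

**Lemma 4.** Let $p,q$ be complex polynomials of degree at most $n$ without zeros in the closed unit disc. Let $\phi$ be a continuous argument of $p/q$ on $\mathbb T$, and suppose $|\phi|<k\pi/2$ for an integer $k\ge2$. Then there is a polynomial $h$ of degree at most $n$ such that, on $\mathbb T$,

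$$\operatorname{Re}(h/p)>0,\qquad|\phi+\operatorname{Arg}(h/p)|<(k-1)\pi/2. \tag{9}$$

*Proof.* Put $a=(k-2)\pi/2$ and $\tilde q=e^{\mathrm ia}q$. Define the open subsets

$$U_+=\{\phi>a\},\qquad U_-=\{\phi<-a\}$$

of $\mathbb T$. If both are empty, take $h=p$. Assume from now on that their union is nonempty.

Let $\mathcal T$ be the real trigonometric polynomials of degree at most $n$, regarded as Laurent polynomials. This space has dimension $2n+1$. Write $p^\#(z)=\overline{p(1/\bar z)}$, and consider the following elements of $\mathcal T$:

$$R_1=\frac{hp^\#+h^\#p}2,\qquad R_2=\frac{h\tilde q^\#+h^\#\tilde q}2,\qquad W=\frac{p\tilde q^\#-p^\#\tilde q}{2\mathrm i}.$$

On $\mathbb T$, one has $W=|pq|\sin(\phi-a)$. Thus $W$ is positive on $U_+$ and has sign $(-1)^{k-1}$ on $U_-$.

Suppose $R_1>0$ and set $\psi=\operatorname{Arg}(h/p)$. Then $|\psi|<\pi/2$ and $R_2=|hq|\cos(\phi+\psi-a)$. The upper bound on $\phi+\psi$ in (9) is automatic outside $U_+$ and is equivalent to $R_2>0$ on $U_+$. The lower bound is automatic outside $U_-$ and is equivalent to $(-1)^kR_2>0$ on $U_-$. Hence (9) is equivalent to

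$$R_1>0\ \text{on }\mathbb T,\qquad R_2>0\ \text{on }U_+,\qquad(-1)^kR_2>0\ \text{on }U_-. \tag{10}$$

Call $h$ a *weak solution* if it satisfies the non-strict version of (10).

*Step 1: generic pairs have a nonzero weak solution.* Call $(p,q)$ generic if $W$ has $2n$ distinct zeros in $\mathbb C\setminus\{0\}$, none of which is a zero of $q$. This amounts to the nonvanishing of a leading coefficient, a discriminant and a resultant. These are polynomials in the real and imaginary parts of the coefficients of $p,q$, and they are nonzero for $p=z^n$, $\tilde q=1$. Generic pairs are therefore dense.

Let $(p,q)$ be generic, and let $z_i$ be the zeros of $W$ in the closed disc. Suppose $d$ of them lie on $\mathbb T$ and $e$ lie inside. By symmetry under $z\mapsto1/\bar z$, one has $d+2e=2n$. Put $t_i=p(z_i)/\tilde q(z_i)$. Since $W(z_i)=0$, also $p^\#(z_i)=t_i\tilde q^\#(z_i)$. Consequently, every $h$ satisfies

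$$R_1(z_i)=t_iR_2(z_i)\quad\text{for all }i. \tag{11}$$

These are $2n$ real equations on $\mathcal T\times\mathcal T$. They are independent, because the only elements of $\mathcal T$ vanishing at all $z_i$ are the multiples of $W$. Their solution space thus has dimension $2n+2$. The real-linear map $h\mapsto(R_1,R_2)$ is injective, since $p(z)$ and $\tilde q(z)$ are independent over $\mathbb R$ at all points of $\mathbb T$ where $W\ne0$. Its range is therefore the whole solution space of (11).

The non-strict version of (10) defines a closed convex cone $\mathcal C\subset\mathcal T\times\mathcal T$, which contains no line. Suppose that there is no nonzero weak solution. By (S), there are multipliers $y_i$, real for $z_i\in\mathbb T$, such that

$$\operatorname{Re}\sum_iy_i\big(R_1(z_i)-t_iR_2(z_i)\big)>0\quad\text{on }\mathcal C\setminus\{0\}. \tag{12}$$

Let $d_+$ be the number of zeros on $\mathbb T$ with $y_i>0$. If $d_++e\le n$, choose a nonzero polynomial $b$ of degree at most $n$ that vanishes at these zeros and at the interior ones. Then $(bb^\#,0)$ contradicts (12). Hence

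$$d_+>n-e=d/2.$$

Every zero of $W$ on $\mathbb T$ lies on a level $\phi=a-j\pi$ with $j\in\{0,\dots,k-2\}$. On at least one level $j$, more than half of the zeros have $y_i>0$. Fix this level. The zeros are simple, so $\phi-a+j\pi$ changes sign at each of them, and their number is even, say $2l$. There is thus a real trigonometric polynomial $W_j$ of degree $l$ with exactly these zeros and with the sign of $\phi-a+j\pi$.

Choose a nonzero polynomial $b$ of degree at most $l$ that vanishes at the zeros of this level with $y_i\le0$. Set

$$R_2=bb^\#\,W/W_j\in\mathcal T\setminus\{0\}.$$

Since $W_j>0$ on $U_+$ and $W_j<0$ on $U_-$, the pair $(0,R_2)$ belongs to $\mathcal C$. Further, $R_2(z_i)$ can be nonzero only at zeros of level $j$ with $y_i>0$. At these points, both $t_i$ and $W/W_j$ have sign $(-1)^j$. Hence $y_it_iR_2(z_i)\ge0$ for all $i$, which contradicts (12).

*Step 2: every pair has a strict solution.* Let $(p,q)$ be arbitrary, and suppose that (10) has no solution.

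At the boundary points of $U_\pm$, the condition on $R_2$ is a positive multiple of the condition on $R_1$. Thus (10) asks for positivity of a compact family of linear functionals of $h$. By infeasibility, zero lies in their convex hull. This gives a finite nonempty set $\mathcal Z\subset\mathbb T$ and real weights $(\alpha_z,\beta_z)\ne(0,0)$ with

$$\operatorname{Re}\sum_{z\in\mathcal Z}h(z)\,\overline{\alpha_zp(z)+\beta_z\tilde q(z)}=0\quad\text{for all }h. \tag{13}$$

The weights satisfy $\alpha_z\ge0$ everywhere, $\beta_z\ge0$ on $U_+$, $(-1)^k\beta_z\ge0$ on $U_-$, and $\beta_z=0$ elsewhere. Since $W\ne0$ on $U_\pm$, none of the numbers $\alpha_zp(z)+\beta_z\tilde q(z)$ vanishes. If $|\mathcal Z|\le n+1$, some $h$ would interpolate them, contrary to (13). Hence $|\mathcal Z|\ge n+2$.

For polynomials $p_1,q_1$ of degree at most $n$, define

$$\ell_{p_1,q_1}(h)=\operatorname{Re}\sum_{z\in\mathcal Z}h(z)\,\overline{\alpha_zp_1(z)+\beta_zq_1(z)}.$$

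The claim is that a weak solution $h$ annihilated by all these functionals is zero. Taking $(p_1,q_1)=(h,0)$ shows that $h(z)=0$ whenever $\alpha_z>0$. For the points with $\beta_z\ne0$, there are two cases.

- One of $U_\pm$ is empty. Then the nonzero $\beta_z$ have a common sign, and $(p_1,q_1)=(0,h)$ shows that $h$ vanishes at these points.
- Both are nonempty. Then $W$ changes sign. If $R_2\equiv0$, the function $h/\tilde q$ is holomorphic on the closed disc and imaginary on $\mathbb T$. Thus $h=\mathrm i\kappa\tilde q$ with a real constant $\kappa$, and $R_1=\kappa W\ge0$ forces $h=0$. If $R_2\not\equiv0$, observe that (13) is the sum of the nonnegative terms $\alpha_zR_1(z)$ and $\beta_zR_2(z)$. Each point with $\beta_z\ne0$ is therefore a zero of $R_2$, and its order is even because $U_\pm$ are open. There are at most $n$ such points. Taking $p_1=0$ and letting $q_1$ interpolate $\beta_zh(z)$ at them shows that $h$ vanishes there.

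Thus $h$ vanishes on $\mathcal Z$, and the claim follows from $|\mathcal Z|\ge n+2$.

The weak solutions form a closed convex cone without lines. By the claim and (S), some $\ell=\ell_{p_1,q_1}$ is negative on all nonzero weak solutions. For $\tau\downarrow0$, choose generic pairs

$$(p_\tau,\tilde q_\tau)=(p,\tilde q)+\tau(p_1,q_1)+o(\tau).$$

They satisfy the hypotheses of the lemma, with $\phi_\tau\to\phi$ uniformly. Step 1 provides weak solutions $h_\tau$ of unit norm. Along a subsequence, these converge to a nonzero weak solution $h$ for $(p,q)$.

For small $\tau$, the finitely many points of $\mathcal Z\cap U_\pm$ belong to the corresponding sets of the perturbed pair. Using (13),

$$0\le\operatorname{Re}\sum_{z\in\mathcal Z}h_\tau(z)\,\overline{\alpha_zp_\tau(z)+\beta_z\tilde q_\tau(z)}=\tau\,\ell(h_\tau)+o(\tau).$$

Hence $\ell(h)\ge0$, a contradiction. ∎

**Lemma 5.** Let $m=1$ and $\Delta(K,K')<k\pi/2$ with $k\ge2$. Then (7) has a stabilizing solution.

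*Proof.* Consider the linear bijection

$$\chi\mapsto(1+z)^n\chi\Big(\frac{1-z}{1+z}\Big)$$

of the polynomials of degree at most $n$. It maps the Hurwitz polynomials of degree exactly $n$ onto the polynomials without zeros in the closed disc. Let $p,q$ be the images of $\chi_K,\chi_{K'}$. Apply Lemma 4 with $\phi=\theta_K-\theta_{K'}$, transferred to $\mathbb T$.

The solutions of (9) form a convex set by (10). Since $p,q$ are real and $\phi(\bar z)=-\phi(z)$, this set is invariant under conjugation of the coefficients of $h$. It therefore contains a real $h$.

By the minimum principle, $\operatorname{Re}(h/p)>0$ on the closed disc. Normalize $h$ by a positive factor so that $h(-1)=p(-1)$. Then $h$ is the image of a real monic Hurwitz polynomial, which equals $\chi_{K^+}$ for some gain $K^+$ by controllability. The functions $\theta_{K^+}-\theta_K$ and $\operatorname{Arg}(h/p)$ are continuous arguments of $h/p$ that vanish at $z=-1$, so they coincide. Thus (9) gives (7). ∎

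**Lemma 6.** Let $K,K'$ be stabilizing, with certificates $P,P'$. The parameters of (8) can be chosen so that:

1. $P$ certifies $\widetilde K$, and $P'$ certifies $\widetilde K'$;
2. $\mathcal V=\operatorname{im}Z$ has dimension $m$ and is invariant under both updated closed loops, and $\widetilde K=\widetilde K'$ on $\mathcal V$;
3. $\dim(\mathcal V+\operatorname{im}B)=\min\{2m,n\}$.

*Proof.* Whenever (8) is defined, $Z$ has rank $m$ and $\widetilde KZ=-E$. Hence $A_{\widetilde K}Z_j=-c_jZ_j$. The same holds for $\widetilde K'$, which proves 2. Further,

$$PA_{\widetilde K}+A_{\widetilde K}^\top P=PA_K+A_K^\top P-PB(\Gamma+\Gamma^\top)B^\top P.$$

Take $c_j=c$ and let the $\xi_j$ be the standard basis. As $c\to\infty$, one has $Z\to B$ and $\Gamma/c\to(B^\top PB)^{-1}\succ0$. Thus 1 holds for both gains at some large $c$, and on a neighborhood of these parameters.

By controllability, the vectors $(cI+A)^{-1}B\xi$ span $\mathbb R^n$ as $c$ and $\xi$ vary. Some minor of $[B\ Z]$ of order $\min\{2m,n\}$ is therefore a nonzero rational function of the parameters. It is nonzero somewhere in the above neighborhood, which gives 3. ∎

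### D. Convergence analysis

**Theorem 1.** Let Assumption 1 hold with $m=1$. For all stabilizing gains $K,K'$,

$$N(K,K')=\Big\lfloor\frac2\pi\Delta(K,K')\Big\rfloor+1\le n.$$

*Proof.* The formula gives the least $k$ with $\Delta(K,K')<k\pi/2$. By Lemma 3 and the triangle inequality, no chain is shorter. Conversely, Lemma 5 permits $k-1$ applications of (7), after which the remaining phase gap is less than $\pi/2$. Lemma 3 supplies all $k$ certificates. Finally, $\Delta<n\pi/2$ gives $k\le n$. ∎

**Corollary 1.** For $m=1$ and $K\ne K'$, the least number of segments of a polygonal path of stabilizing gains from $K$ to $K'$ is $\lfloor\Delta/\pi\rfloor+1=\lceil N/2\rceil$.

*Proof.* A segment is stabilizing exactly when the ratio of its end polynomials takes no negative real value on the imaginary axis. Equivalently, its phase gap is less than $\pi$; this is the bounded phase condition [14]. The triangle inequality gives the lower bound. Keeping every second gain of a shortest chain, together with the last one, attains it. ∎

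Any common differentiable strict Lyapunov function of two gains certifies the segment between them. With one input and linear gains, nonquadratic Lyapunov functions can therefore save at most a factor of two.

**Theorem 2.** Let Assumption 1 hold. Then

$$\Big\lceil\frac nm\Big\rceil\le N_{\max}(A,B)\le\min\Big\{n,\ 2\Big\lceil\frac nm\Big\rceil\Big\}.$$

Moreover, for every stabilizing $K'$, there is a stabilizing $K$ with $N(K,K')\ge\lceil n/m\rceil$. In particular, $N_{\max}=n$ for $m=1$.

*Proof.* Fix $K'$ and place all poles of $K$ at $-c$. For large $c$, (3) gives $\Delta(K,K')>(n-1)\pi/2$. By Lemma 3, a chain of length $k$ then satisfies $km>n-1$. This proves the lower bounds.

The upper bound is proved by induction on $n$, using deflation as in pole placement. For $m=1$, it follows from Theorem 1. Let $m\ge2$ and apply Lemma 6, which uses one certificate at each end. If $n=m$, then $\widetilde K=\widetilde K'$, so $N\le2$.

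Otherwise, let $\Pi$ be the projection onto $\mathbb R^n/\mathcal V$. Let $\bar A$ be the map induced by $A_{\widetilde K}$, and let $\bar B=\Pi B$. This pair is controllable and has $n-m$ states. After redundant inputs are deleted, it has $\bar m=\min\{m,n-m\}$ inputs, by item 3 of Lemma 6.

The gains that agree with $\widetilde K$ on $\mathcal V$ are those of the form $\widetilde K+\bar K\Pi$, and they induce the quotient maps $\bar A+\bar B\bar K$. They include $\widetilde K'$. By Lemma 2, a chain between the quotient maps of $\widetilde K$ and $\widetilde K'$ lifts to a chain between these gains. The induction hypothesis yields

$$N(K,K')\le2+\min\Big\{n-m,\ 2\Big\lceil\frac{n-m}{\bar m}\Big\rceil\Big\}.$$

The assertion follows from $m\ge2$ and $\lceil(n-m)/\bar m\rceil=\lceil n/m\rceil-1$. ∎

For two inputs there is a second obstruction, which is invisible in the poles. The proof counts rotations of real $2\times2$ matrices, in the spirit of [15].

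**Theorem 3.** Let Assumption 1 hold with $m=2$. Suppose that the controllability indices differ by at most one, as they do for generic $(A,B)$. Then $N_{\max}(A,B)=n$. For even $n$, this value is attained by two gains whose poles all equal $-1$.

*Proof.* In view of Theorem 2, only the lower bound is needed. Changes of coordinates and preliminary feedback preserve $N_{\max}$ and the attainable poles. The system may thus be taken in Brunovský form [16], $y_i^{(\nu_i)}=u_i$, with $\nu_1\ge\nu_2=\nu$.

A gain then corresponds to a real polynomial matrix $D$ through $u-Kx=D(\mathrm d/\mathrm dt)y$. The $i$-th column of $D(s)$ is $s^{\nu_i}e_i$ plus arbitrary terms of lower degree, and $\det D=\chi_K$. For two gains, the matrix of Lemma 3 is $M=D'D^{-1}$.

*A bound for chains.* For a curve in $\mathbb R^2\setminus\{0\}$ parametrized by $\sigma\in[0,\infty]$, call the net change of its angle, as $\sigma$ decreases, its *rotation*. Consider a chain $D_0,\dots,D_k$, with matrices $X_j$ from (5), and fix $\eta\ne0$. Put

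$$Y_0=I,\qquad Y_j=Y_{j-1}^{-\top}X_j,\qquad\eta_j(\sigma)=Y_jD_j(\sigma)D_0(\sigma)^{-1}\eta.$$

With $w=D_{j-1}D_0^{-1}\eta$, (5) gives

$$\eta_{j-1}^\top\eta_j=w^\top X_jD_jD_{j-1}^{-1}w>0.$$

The rotations of successive curves thus differ by less than $\pi$. Since $\eta_0$ is constant, the rotation of $\eta_k$ has modulus less than $k\pi$. A fixed invertible matrix acts monotonically on angles and maps half-turns to half-turns, so it preserves this bound. Consequently,

$$\big|\text{rotation of }D_kD_0^{-1}\eta\big|<k\pi. \tag{14}$$

*A pair with large rotation.* Let $F_1,\dots,F_{2\nu}$ have the double eigenvalue $1$, and take

$$D_0=(sI+F_1^{-1})\cdots(sI+F_\nu^{-1})\,S_1(s),$$

$$D_k=(sI+F_{2\nu})\cdots(sI+F_{\nu+1})\,S_2(s).$$

Here $S_j=I$ for even $n$, and $S_j=\operatorname{diag}(s+j,1)$ for odd $n$. Both matrices correspond to stabilizing gains. For even $n$, all their poles equal $-1$.

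After multiplication by positive scalars, each factor of $D_kD_0^{-1}$ is a path of invertible matrices that starts at $I$ for $\sigma=\infty$. The middle term $S_2S_1^{-1}$ is counted as one factor. Rotation is invariant under homotopies with fixed ends, so these paths may be traversed one after another, from right to left.

The factor containing $F_j$ turns the current vector $\zeta$ to the direction of $F_j\zeta$ along a straight segment. This holds for the inverse factors too, because

$$(\sigma I+F_j^{-1})^{-1}=(\sigma I+F_j)/(\sigma+1)^2.$$

Let $\zeta'$ be $\zeta$ rotated by $\pi-\delta$, and define $F_j$ by $F_j\zeta=\zeta'$ and $F_j\zeta'=2\zeta'-\zeta$. This matrix has the double eigenvalue $1$ and contributes the rotation $\pi-\delta$.

For even $n$, the total rotation is $n(\pi-\delta)$. For odd $n$, choose $\eta$ so that the vector reaching the middle factor is $(1,-1)^\top$. That factor turns it to $(2,-1)^\top$, through a fixed angle $\delta_0>0$. The total is then $(n-1)(\pi-\delta)+\delta_0$. In both cases it exceeds $(n-1)\pi$ for small $\delta$, and (14) gives $k\ge n$. ∎

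The linear counts also govern the nonlinear system (1).

**Corollary 2.** Let $f,g$ be continuously differentiable with $f(0)=0$, and let $(A,B)=(f_x(0),g(0))$ be controllable with $\operatorname{rank}B=m$. Consider $\mathcal C^1$ policies $v_0,\dots,v_k$ that vanish at zero, and locally positive definite $\mathcal C^2$ functions $V_1,\dots,V_k$. Require that, for some $\varepsilon>0$, both $v_{j-1}$ and $v_j$ give $\dot V_j\le-\varepsilon\|x\|^2$ near zero. For prescribed end policies with stabilizing Jacobians $K,K'$ at zero, the least possible $k$ is $N(K,K')$.

*Proof.* Let $2P_j$ be the Hessian of $V_j$ at zero, and let $K_j$ be the Jacobian of $v_j$ there. Taylor expansion gives the strict Lyapunov inequalities for $K_{j-1}$ and $K_j$. These force $P_j\succeq0$ to be nonsingular, so a chain results. Conversely, the gains and quadratic forms of a chain satisfy the decay conditions near zero. So do the prescribed end policies, since the remainders in $\dot V_j$ are $o(\|x\|^2)$. ∎

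### E. Performance analysis

A chain that is too short might still come close to the optimal cost. The next theorem excludes this for fast nominal controllers.

**Theorem 4.** Let Assumption 1 hold. There is $b>0$, depending only on $A$, $B$ and $r$, with the following property. If all poles of the nominal gain $K_0$ have modulus at least $c$, then every chain of length $k<n/m$ that starts at $K_0$ satisfies

$$\sup_{x\ne0}\frac{H_{P_k}(x)}{H^*(x)}\ge bc.$$

*Proof.* Write $P=P_k$ and $L=\sup_{\|x\|=1}H_P(x)$, and assume $L<\infty$. Below, $C$ denotes constants that depend only on $A,B,r$. The aim is to show that $P$ certifies a gain whose poles have modulus at most $C(1+L)$.

Let $e_i$ be orthonormal eigenvectors of $P$, with eigenvalues $\mu_i$. For each $i$, choose a trajectory $(x_i,u_i)$ from $e_i$ that is admissible in (4) and has cost at most $2L$. Then $\int_0^\infty\|u_i\|^2\,\mathrm dt\le CL$. For $t\le\tau\le1$, it follows that

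$$\|x_i(t)-e_i\|\le C\big(\tau+\sqrt{\tau L}\big).$$

Let $\bar x_i,\bar u_i$ be the averages over $[0,\tau]$. Taking $\tau=\varepsilon/(1+L)$, with a small constant $\varepsilon$, ensures $|\det[\bar x_1\cdots\bar x_n]|\ge1/2$. The Lyapunov constraint and the identity $A\bar x_i+B\bar u_i=(x_i(\tau)-e_i)/\tau$ give

$$\|P^{1/2}\bar x_i\|\le\sqrt{\mu_i},\qquad\|P^{1/2}(A\bar x_i+B\bar u_i)\|\le2\sqrt{\mu_i}/\tau. \tag{15}$$

Let $T$ have the columns $P^{1/2}\bar x_i/\sqrt{\mu_i}$. They have norm at most one, and $|\det T|\ge1/2$. Hence $\|T^{-1}\|\le C$, however ill-conditioned $P$ is. Define a gain $G$ by $G\bar x_i=\bar u_i$, and put $F=P^{1/2}A_GP^{-1/2}$. By (15), the columns of $FT$ have norm at most $2/\tau$. Thus $\|F\|\le C(1+L)$.

Partition $F$ according to $\operatorname{im}P^{1/2}B$ and its orthogonal complement. A change of gain alters the first block row arbitrarily and leaves the second, $(F_{21},F_{22})$, unchanged. Since $P$ certifies some gain, $F_{22}+F_{22}^\top\prec0$. Hence $P$ certifies the gain $K$ for which

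$$P^{1/2}A_KP^{-1/2}=\begin{pmatrix}-I&-F_{21}^\top\\F_{21}&F_{22}\end{pmatrix}.$$

The poles of $K$ have modulus at most $\rho=C(1+L)$.

Now $K_0,\dots,K_{k-1},K$ is a chain. Lemma 3 gives

$$\Delta(K_0,K)<km\pi/2\le(n-1)\pi/2.$$

If $\rho<c$, then (3) implies $\rho\ge c\sin^2(\pi/(4n))$. If $\rho\ge c$, the same inequality is trivial. Thus $1+L\ge c/C$. Since $H^*$ is a positive definite quadratic form and $H_P\ge H^*$, the assertion follows. ∎

For one input, Theorems 1 and 4 give a sharp threshold. With $n$ Lyapunov functions, the loss can always be removed entirely. With $n-1$, it is unbounded over the nominal gains.

## V. Case study and discussion

Consider the chain of integrators $y^{(n)}=u$ with

$$r=u^2+\sum_{j=0}^{n-1}\binom nj\big(y^{(j)}\big)^2.$$

Spectral factorization of $(1+\omega^2)^n$ gives $\chi_{K^*}=(s+1)^n$. Let the nominal polynomial be $(s+c)^n$. The phase gap is attained at $\omega=\sqrt c$, and Theorem 1 yields

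$$N(K_0,K^*)=\Big\lfloor\frac{2n}\pi\arcsin\frac{|c-1|}{c+1}\Big\rfloor+1.$$

For $n=6$, the values are as follows.

| $c$ | 1.5 | 2 | 10 | 100 or more |
|---|---|---|---|---|
| $N(K_0,K^*)$ | 1 | 2 | 4 | 6 |

Already for a nominal controller twice as fast as the optimal one, every quadratic Lyapunov function of the nominal loop fails to certify the optimum.

The number of value functions used by policy iteration [4] does not saturate in this way. For $n=2$, that iteration updates the position gain by $\kappa\mapsto(1+\kappa^2)/(2\kappa)$, starting from $c^2$. At least $2\log_2c-1$ iterations pass before $\kappa\le2$, whereas two suitably chosen Lyapunov functions certify a path to the exact optimum.

The results apply to three further situations.

- *Prescribed decay.* If the poles of both end gains have real parts below $-\alpha$, apply Theorem 2 to $A+\alpha I$. The same upper bound then holds with the constraints $\dot V_j\le-2\alpha V_j$.
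- *Stabilizable systems.* By Lemma 2 and restriction of certificates, only the controllable part affects $N$. In the example of [1], the controllable part of the linearization has dimension one, so no local obstruction arises there.
- *Dynamic actors.* Adding $l$ freely driven controller states replaces $(n,m)$ by $(n+l,m+l)$. Four Lyapunov functions therefore suffice once $l\ge n-2m$.

The count concerns actors whose current policy stays feasible when the constraint is replaced. It does not restrict a controller that changes its gain and its Lyapunov function in one jump. The constructions use the model and the target gain. They do not bound the condition numbers of the certificates, and the cost need not decrease along the chain. For $m\ge3$, and for two inputs with unbalanced indices, the worst case is in general determined only within a factor of two.

## VI. Conclusion

For controllable linear systems, the worst-case number of quadratic Lyapunov function constraints between a nominal gain and the linear-quadratic optimum is of order $n/m$, independently of conditioning. For one input, the number was determined for every pair of gains. The worst case equals $n$ for one input and for generic systems with two inputs. With fewer than $n/m$ constraints, the loss can be arbitrarily large, regardless of the critic. The exact worst case for three or more inputs remains open.
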